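# The Capacity of Secure Aggregation over Heterogeneous Wireless Multicast Networks to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast $K$ wireless nodes can add their private vectors when some of them collude. The network is an arbitrary full-duplex Gaussian network with no shared keys, secure links, public channel, or trusted party. For every channel matrix and every family of coalitions, we give a log-determinant formula that is within $10K\ln(40K)$ nats of the secure aggregation capacity. The gap does not depend on the gains, powers, or topology. The converse covers all interactive protocols and needs only honest-but-curious coalitions. The proposed algorithm withstands coalitions that deviate adaptively with unlimited transmit power, because it extracts the masks for each block from the interference in the previous block. As consequences, a fully connected network with generic gains and $t$ colluders has exactly $(K-2t)^+/(K-t-1)$ secure degrees of freedom, and decentralized learning attains trusted-curator accuracy under end-to-end differential privacy.

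## I. Introduction

In decentralized learning (DL), devices train a common model by repeatedly adding their local updates. A wireless medium helps with this task, since simultaneous transmissions add in the air. It also complicates it. Each transmission reaches several neighbors through different gains, so no choice of powers aligns the signals at every receiver.

The same signals expose the local data. Ziaeddini, Yakimenka, and Kliewer [1] study this problem in heterogeneous multicast networks, removing the equal-gain assumption of [2]. They split each node's power between its model and independent noise, and obtain per-iteration differential privacy (DP) against a curious neighbor. Their work raises a basic question: for given gains and powers, what is the best that any private protocol can do?

Secure aggregation [3] reveals only the sum of the updates, so the nodes jointly need only about as much noise as a trusted curator. Correlated-noise DL obtains this benefit from shared seeds [4], while plain noisy gossip obtains it against one observer under a spectral condition [5]. Capacity results for secure aggregation assume keys distributed in advance [6], [7], or private noiseless links [8], [9]. Superposition is known to hide summands from a single relay or receiver [10]–[12]. Constant-gap results without privacy include multicast in general Gaussian networks [13], [14] and computation in networks without broadcast [15], [16].

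These works leave three issues open. They do not determine how much secrecy a general network can generate when the participants overhear one another. They give no converse for interactive private protocols on such a network. Finally, they do not show what is lost when colluders manipulate the channel. Our contributions are as follows:

- We characterize the secure aggregation capacity of every Gaussian network, for every family of coalitions, to within $O(K\ln K)$.
- We show that active attacks with unlimited power cost no more than this gap.
- We obtain the exact degrees of freedom. In a fully connected network, generic gains create an honest-majority threshold that equal gains do not have.
- We derive a DL algorithm that has trusted-curator accuracy and remains differentially private against active coalitions over the whole training run.

Several tools come from earlier work. The relays use a linear variant of quantize-map-and-forward [13], [14], with noise patterns enumerated in the spirit of [17] and a common linear code as in [18]. Normalized partition formulas are familiar from multiterminal key agreement [19], and our converse tracks a secrecy monotone of [20]. The security proof adapts the idea of lattice smoothing [21] and Bogolyubov's device of passing to differences.

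Section II gives preliminaries, Section III the model, and Section IV the algorithm. Section V presents the analysis, Section VI gives examples, and Section VII concludes. The lemmas and the converse are proved in the appendices.

## II. Background and Preliminaries

Logarithms are natural. Two laws are *$\eta$-close* if their total variation distance is at most $\eta$. Let $\Lambda(u)=\max\{0,1-|u|\}$. The *random rounding* $\lfloor y\rceil$ equals the integer $i$ with probability $\Lambda(i-y)$, independently at each use.

Summing $e^{(rm-\|z\|_1)/r}$ over $z\in\mathbb Z^m$ gives
$$|\{z\in\mathbb Z^m:\|z\|_1\le rm\}|\le\big(e(2r+1)\big)^m. \tag{1}$$

### A. Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all datasets $D,D'$ differing in one sample. For $\epsilon\le1$, an adaptive composition of $T$ Gaussian mechanisms with sensitivity $2G$ is $(\epsilon,\delta/2)$-DP if each has variance at least
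$$\sigma^2=cG^2T\ln(2/\delta)/\epsilon^2, \tag{2}$$
where $c$ is an absolute constant [22].

### B. Positive-Definite Functions

A function $f$ on an abelian group is *positive definite* (PD) if all finite matrices $[f(x_i-x_j)]$ are positive semidefinite. Examples are $\Lambda$, the standard Gaussian density $g$, the convolution $\Lambda*g$, and the mass function of the difference of two i.i.d. discrete variables.

Products of PD functions are PD, as are their compositions with homomorphisms. Summing a PD function over the fibers of a homomorphism gives a PD function, provided that the kernel is finitely generated and the sums converge absolutely. This follows by averaging over growing boxes in the kernel.

Let $M$ be a finite subgroup and put $\bar f(x)=|M|^{-1}\sum_{\zeta\in M}f(x+\zeta)$. The map $f\mapsto f-\bar f$ is convolution with a self-adjoint idempotent, so it preserves positive definiteness. A PD function has its largest modulus at zero, and hence
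$$|f(x)-\bar f(x)|\le f(0)-\bar f(0)\qquad\text{for all }x. \tag{3}$$

## III. System Model

The node set is $\mathcal V=\{1,\dots,K\}$, with $K\ge3$. In slot $t$, node $i$ receives
$$Y_i(t)=\sum_{j}H_{ij}X_j(t)+N_i(t),$$
where $\mathbf H$ is any real matrix with zero diagonal and the noises are independent standard Gaussians. Each node has average power at most one. In the notation of [1], $H_{ij}$ is $|h_{ji}|\sqrt{P_j}$ divided by the noise standard deviation at node $i$. All nodes know $\mathbf H$.

Node $j$ holds $w_j\in\mathbb F_p^\ell$, where $p$ is prime. It chooses $X_j(t)$ from its input, its private coins, and its past observations. A designated node $d$, which need not be trusted, outputs an estimate $\hat w$ of $\sum_jw_j$. A protocol with $n$ slots has rate $(\ell\ln p)/n$. It is *$\eta$-correct* if its error probability is at most $\eta$ for all inputs.

Let $\mathcal C$ be a nonempty family of coalitions $C\subset\mathcal V$ with $|C|\le K-2$. We write $U=\mathcal V\setminus C$ for the honest nodes. After canceling its own signals, a coalition observes
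$$Z(t)=\mathbf H_{C,U}X_U(t)+N_C(t).$$
Its *view* consists of its inputs, its coins, and $Z$. A *strategy* chooses $X_C(t)$ as any randomized function of $Z(1),\dots,Z(t)$, with no power constraint.

**Definition 1.** A protocol is *$\eta$-private* if, when all nodes follow it, the views of each $C\in\mathcal C$ are $\eta$-close for any two input tuples that agree on $C$ and have the same sum.

**Definition 2.** A protocol is *$\eta$-secure* if the following hold for every $C\in\mathcal C$ and every strategy.

1. If $d\in C$, the views are $\eta$-close for any two honest input tuples with the same sum.
2. If $d\notin C$, the joint laws of the view and the offset $\hat w-\sum_{j\in U}w_j$ are $\eta$-close for any two honest input tuples.

Security implies privacy. Its second condition says that an attack, including jamming, achieves only what the coalition could achieve by changing its own inputs.

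Let $\mathsf C_{\rm priv}$ be the supremum, over $p$, of the rates attained by $\eta$-correct, $\eta$-private protocols as $n\to\infty$ and $\eta\to0$. Define $\mathsf C_{\rm sec}$ in the same way for secure protocols.

For $S\subseteq\mathcal V$, put $S^c=\mathcal V\setminus S$ and
$$F(S)=\tfrac12\ln\det\big(\mathbf I+\mathbf H_{S^c,S}\mathbf H_{S^c,S}^\top\big),\qquad F(\mathcal V)=0.$$
Our characterization uses the quantities
$$R_{\rm cut}=\min_{\emptyset\ne S\not\ni d}F(S),\qquad R_{\rm part}=\min_{C\in\mathcal C}\ \min_{\mathcal P}\ \frac{\sum_{S\in\mathcal P}F(S)-F(U)}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over the partitions of $U$ into at least two nonempty parts. The numerator measures what the honest groups send to the rest of the network, less what the coalition hears. We set
$$R^*=\min\{R_{\rm cut},R_{\rm part}\},\qquad\lambda=K\ln(40K).$$

## IV. Proposed Algorithm

The algorithm uses the same transmissions to deliver one sum and to create keys for the next. Assume $R^*>10\lambda$. Time is divided into blocks of $n$ slots. Let
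$$k=\lfloor n(R^*-7\lambda)/\ln p\rfloor,\qquad\mathbb A=\mathbb F_p^k.$$
Call a block *typical* if its noise satisfies $\|N\|_2^2\le2Kn$. By the Chernoff bound, a block is atypical with probability at most $(2/e)^{Kn/2}\le e^{-n/4}$.

**Relaying.** Node $j$ starts each block with a *seed* $a_j\in\mathbb F_p^n$. It records $y_j(t)=\lfloor Y_j(t)\rceil$ and sends
$$X_j(t)=\varrho-\lfloor\varrho\rceil,\qquad\varrho=\frac1p\Big(a_j(t)+\sum_{s<t}\gamma_j(t,s)y_j(s)\Big), \tag{4}$$
where the coefficients $\gamma_j(t,s)\in\mathbb F_p$ are public. Thus $|X_j(t)|<1$. The integers $x_j(t)=pX_j(t)$ satisfy
$$a_j(t)\equiv x_j(t)-\sum_{s<t}\gamma_j(t,s)y_j(s)\pmod p. \tag{5}$$
We use (5) to define the seeds of any pair of integer arrays $(x,y)$. If the honest seeds are independent and uniform, then the honest symbols are i.i.d. with mass function $\Lambda(x/p)/p$, whatever the other nodes do.

**Encoding.** A public table stores one simulated typical run $(x^{j,b},y^{j,b})$ of (4) for every node $j$ and every $b\in\mathbb F_p^n$. In this run, node $j$ has seed $b$ and each other node $i$ has a fixed seed $a_i^*$. For a public matrix $D_1\in\mathbb F_p^{k\times n}$, let $\psi_j(b)=D_1y_d^{j,b}$. In an actual block, node $j$ selects a pair $(b_j,b_j')$ and sets
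$$a_j=b_j'-b_j,\qquad\Delta_j=\psi_j(b_j')-\psi_j(b_j). \tag{6}$$

**Key extraction.** Node $j$ computes $q_{ij}(t)=\lfloor H_{ij}X_j(t)\rceil$, its rounded contribution to receiver $i$. With $\mathbf e_i$ denoting the unit vectors, it forms
$$u_j(t)=y_j(t)\mathbf e_j-\sum_iq_{ij}(t)\mathbf e_i\in\mathbb Z^K. \tag{7}$$
Each signal is counted positively by its receiver and negatively by its sender. The sum $\sum_ju_j(t)$ therefore contains only noise and rounding errors, for any gains. The node's *key* is $\kappa_j=D_2u_j\in\mathbb A$, where $u_j$ stacks the $n$ slots and $D_2\in\mathbb F_p^{k\times Kn}$ is public.

The remaining errors are corrected by a linear code $L:\mathbb F_p^\ell\to\mathbb A$ with decoder $\mathrm{Dec}$, chosen in Section V.

**Algorithm 1: Secure aggregation with keys from interference**

*Inputs:* $w_j^1,\dots,w_j^B\in\mathbb F_p^\ell$ at each node $j$.

1. In block $0$, every node draws its pair uniformly, runs (4), and extracts $\kappa_j^0$.
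2. For each block $l=1,\dots,B$:
   - Every node sets $v_j=Lw_j^l+\kappa_j^{l-1}$.
   - Each $j\ne d$ draws its pair uniformly subject to $\Delta_j=v_j$. Node $d$ draws its pair uniformly.
   - All nodes run (4) and extract $\kappa_j^l$.
   - Node $d$ outputs $\hat w^l=\mathrm{Dec}(D_1y_d-\Delta_d+v_d)$.

## V. Theoretical Analysis

### A. Capacity

Our main result is the following.

**Theorem 1.** For every $\mathbf H$, $d$, and $\mathcal C$,
$$R^*-10K\ln(40K)\ \le\ \mathsf C_{\rm sec}\ \le\ \mathsf C_{\rm priv}\ \le\ R^*+K\ln(K+1).$$

The upper bound is proved in Appendix D. The lower bound follows from the next theorem by letting $n\to\infty$ and then $B\to\infty$.

**Theorem 2.** There are constants $p_0,c_0$, depending only on $\mathbf H$, with the following property. Let $p\ge p_0$ be prime and let $(\ell+1)\ln p\le n(R^*-10\lambda)$. Then the public parameters can be chosen so that Algorithm 1 is $\eta$-correct and $\eta$-secure whenever
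$$\eta=c_0Bp^{K^2}e^{-n/4}<1.$$

### B. Correctness and Security

In this subsection and Appendices A–C, $p$ and $n$ exceed thresholds depending only on $\mathbf H$. Implied constants also depend only on $\mathbf H$. We need four lemmas. The first shows that every message can be encoded.

**Lemma 1.** One can choose $\gamma$, $a^*$, the table, and $D_1$ so that, for each $j\ne d$ and a uniform pair,
$$\Pr[\Delta_j=v]=(1+O(e^{-n}))/|\mathbb A|\qquad\text{for all }v\in\mathbb A.$$

Fix this choice. Given a coalition, define the *residual* of a block by
$$o=\mathbf 1[d\in U]\,D_1y_d-\sum_{j\in U}\Delta_j.$$

**Lemma 2.** There is a set $\mathcal N\subseteq\mathbb A$ with $|\mathcal N|\le e^{2\lambda n}$ and the following property. Fix a coalition, possibly empty, and a deterministic strategy. If two outcomes of a block have the same $Z$ and both satisfy $\|N\|_2^2\le8Kn$, then their residuals differ by an element of $\mathcal N$. This remains true if one outcome uses arbitrary honest symbols that satisfy (5) and $|x_j(t)|<3p$.

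The third lemma explains why partitions appear in the capacity.

**Lemma 3.** Consider one slot in which the nodes of $U$ have independent uniform seeds and all other nodes are silent. Let $\Phi\subseteq\mathbb F_p^U$ be a subspace of dimension $r+1\ge2$ containing the all-one vector. Then some partition $S_0,\dots,S_r$ of $U$ satisfies
$$\Pr\Big[\sum_{j\in U}\phi_ju_j\equiv0\ \ \forall\phi\in\Phi\Big]\le\exp\Big(\tfrac32\lambda-\sum_{a=0}^rF(S_a)\Big).$$

Let $M=\{\zeta\in\mathbb A^U:\sum_j\zeta_j=0\}$. The last lemma shows that good keys produce good keys, even under attack.

**Lemma 4.** There is a matrix $D_2$ such that the following holds for every $C\in\mathcal C$ and every deterministic strategy. Consider block $0$, or a later block in which $v_U$ is uniform on any fixed coset of $M$. If $\zeta$ is independent and uniform on $M$, then $(Z,o,\kappa_U)$ and $(Z,o,\kappa_U+\zeta)$ are $O(p^{K^2}e^{-n/4})$-close.

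*Proof of Theorem 2.* If $d\in U$, the argument of the decoder in block $l$ is
$$L\sum_{j\in U}w_j^l+o^l+\sum_{j\in U}\kappa_j^{l-1}. \tag{8}$$

*Correctness.* Take $U=\mathcal V$. In a typical block, $\|\sum_ju_j\|_1\le\|N\|_1+K^2n\le2K^2n$. Let $\mathcal E$ be the set of all values that $o^l+\sum_j\kappa_j^{l-1}$ can take when both blocks are typical. Lemma 2 and (1), with $r=4K$, give $|\mathcal E-\mathcal E|\le e^{3\lambda n}$.

Choose the columns of $L$ greedily so that $L$ is injective and its image meets $\mathcal E-\mathcal E$ only at zero. Each step excludes fewer than $p^\ell e^{3\lambda n}\le|\mathbb A|$ vectors, so the choice is possible. The elements of $\mathcal E$ now lie in distinct cosets of the image. Extend them to a full set of coset representatives, and set $\mathrm{Dec}(Lw+e)=w$ for each representative $e$. Decoding succeeds whenever all blocks are typical. Moreover, $\mathrm{Dec}(Lw+v)=w+\mathrm{Dec}(v)$ for every $v\in\mathbb A$.

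*Security.* Fix a coalition and a strategy. Modify the protocol by adding an independent uniform $\zeta^l\in M$ to $\kappa_U^l$, successively for $l=0,\dots,B-1$.

Suppose the first $l$ modifications have been made. Condition on the coalition's coins and on all blocks before $l$, but not on $\zeta^{l-1}$. The strategy in block $l$ is then deterministic. If $l\ge1$, the vector $v_U$ is uniform on a fixed coset of $M$. By (8), the offset in block $l$, when $d\in U$, equals
$$\mathrm{Dec}\Big(o^l+\sum_{j\in U}\kappa_j^{l-1}\Big). \tag{9}$$
Hence the complete view and all offsets depend on block $l$ only through $(Z^l,o^l,\kappa_U^l)$. By Lemma 4, the next modification changes their joint law by $O(p^{K^2}e^{-n/4})$.

After all modifications, each $v_U$ is conditionally uniform given its sum. The view therefore depends on the honest inputs only through their sums. If $d\in U$, then $v_{U\setminus\{d\}}$ is uniform and independent of the earlier blocks. In that case, the joint law of the view and the offsets (9) does not depend on the honest inputs at all. The triangle inequality completes the proof. ∎

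### C. Privacy Accounting and Convergence Rate

In DL, every node needs the sum. Put
$$F_{\min}=\min_{\emptyset\ne S\ne\mathcal V}F(S),\qquad R^\circ=\min\{F_{\min},R_{\rm part}\}.$$

**Corollary 1.** When every node must decode the sum, the private aggregation capacity lies between $(R^\circ-10\lambda)/2$ and $R^\circ+K\ln(K+1)$.

*Proof.* For the upper bound, apply Theorem 1 to each choice of $d$. For the lower bound, aggregate at $d$ and multicast the result. The Gaussian multicast bound in [14, Theorem 4] implies that every rate below $F_{\min}-\lambda$ is achievable. The honest nodes' multicast encoders use only the result, their observations in that phase, and fresh randomness, so privacy is preserved. ∎

Now let the nodes hold $J\ge K$ samples in total. Each sample loss is $\mu$-strongly convex on a closed convex set $\Omega\subset\mathbb R^m$, with gradients of norm at most $G$. Let $\mathcal L$ be the average loss.

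**Corollary 2.** Suppose that $R^\circ\ge20\lambda$ and that each coalition has at most $K/2$ nodes. Let $0<\epsilon\le1$, $0<\delta\le1/2$, and $\theta=\ln(JmT/(\epsilon\delta))$. There is a $T$-iteration protocol, using $O(m\theta/R^\circ)+O_{\mathbf H}(\theta)$ slots per iteration, with the following properties.

1. The complete view of every $C\in\mathcal C$, under any strategy, is $(\epsilon,\delta)$-DP with respect to the honest samples.
2. If all nodes follow the protocol, each node's output $\hat{\mathbf x}$ satisfies
$$\mathbb E\mathcal L(\hat{\mathbf x})-\min_\Omega\mathcal L=O\Big(\frac{G^2}{\mu T}+\frac{G^2m\ln(2/\delta)}{\mu\epsilon^2J^2}\Big).$$

For large $T$, this is the trusted-curator rate, which is optimal up to the logarithm when $\delta=o(1/J)$ and $m\le\epsilon^2J^2$ [23].

*Proof.* At each iteration, every node sums its sample gradients and adds $\mathcal N(0,2\sigma^2\mathbf I/K)$ noise, with $\sigma$ as in (2). It rounds each coordinate to a grid and clips it to $Q$ levels. With $\ln Q=O(\theta)$, both the clipping probability and the grid step divided by $G$ can be made smaller than any prescribed power of $e^{-\theta}$.

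Choose a prime $p$ between $\max\{p_0,KQ\}$ and twice this value. Pack $\lfloor\log_{KQ}p\rfloor$ coordinates into each symbol in base $KQ$. No carries occur, so the field sum is equivalent to the coordinate sums. Apply Theorem 2 with $B=1$ and multicast the result. Concatenating a fixed multicast code with an outer code makes its error exponentially small. The stated number of slots therefore makes all failure and security parameters smaller than any prescribed power of $e^{-\theta}$.

Every node divides the sum by $J$ and takes a projected gradient step of size $2/(\mu(t+1))$. For unbiased gradients with second moment at most $V$, the weighted average of the iterates has excess risk at most $2V/(\mu(T+1))$ [24]. Before rounding, $V\le G^2+2m\sigma^2/J^2$. Since $\Omega$ has diameter at most $2G/\mu$, rounding and failures add $O(G^2/(\mu T))$. This proves the second claim.

By Definition 2, each aggregation can be simulated from the sum of the rounded honest vectors, up to the security error. Without clipping, this sum is the rounding of one honest vector plus the already rounded others. Replacing those others by their unrounded values shifts the first vector's Gaussian noise by at most $K$ grid steps per coordinate. The shift is independent of that noise, so its total variation cost is at most the norm of the shift divided by $\sigma\sqrt{2/K}$.

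The whole view is thus $\delta/8$-close to a post-processing of $T$ adaptive Gaussian mechanisms with variance at least $\sigma^2$. Their sensitivity is $2G$ even if an attack makes the honest nodes use different models. The first claim follows from (2) and $(1+e^\epsilon)\delta/8\le\delta/2$. ∎

## VI. Examples and Discussion

### A. One Corrupted Node

Let $\mathcal C$ consist of all single nodes, as in [1]. For $C=\{i\}$ and any partition $\mathcal P$ of $U$,
$$F(U)=\tfrac12\ln\Big(1+\sum_jH_{ij}^2\Big)\le\max_{S\in\mathcal P}F(S)+\tfrac12\ln|\mathcal P|.$$
Consequently, $R^*\ge F_{\min}-\frac12\ln2$. Security against any one Byzantine node is therefore available at the minimum cut of the network, up to a constant gap. This holds even if removing that node disconnects the network.

### B. Heterogeneous Gains and Collusion

Multiply all powers by $P$. Then $F(S)=\frac12\operatorname{rank}(\mathbf H_{S^c,S})\ln P+O(1)$. By Theorem 1, the degrees of freedom $\lim_{P\to\infty}\mathsf C_{\rm sec}/(\frac12\ln P)$ are obtained exactly by replacing $F$ with rank in $R^*$. Consider a fully connected network and all coalitions of at most $t$ nodes, where $1\le t\le K-2$.

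If each transmitter has the same gain to all receivers, as in [2], every cut has rank one. There is then one degree of freedom for every $t$.

For generic gains, the rank is $\min\{|S|,K-|S|\}$. A coalition of size $c\ge K/2$ gives the value zero at the partition into singletons. Suppose $c<K/2$. If no part exceeds $K/2$, the numerator is $K-2c$, and singletons minimize the ratio. If one part exceeds $K/2$ and the others contain $b$ nodes in total, the numerator is $2b$, so the ratio is at least two. The cut term is one. Minimizing over $c\le t$ gives
$$\frac{(K-2t)^+}{K-t-1}$$
degrees of freedom. In particular, when half of the nodes may collude, the capacity stays bounded as the power grows.

Collusion has the same effect in the four-node ring of [1, Fig. 1]. If nodes 1 and 3 may collude, the capacity stays bounded unless $H_{12}H_{34}=H_{14}H_{32}$.

## VII. Conclusion

We characterized secure aggregation over arbitrary Gaussian networks to within a gap that depends only on the number of nodes. One cut term and one partition term determine the rate for both curious and actively malicious coalitions.

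The result has several limits. The gap makes the lower bound informative only at high signal-to-noise ratios. The codes use global channel knowledge and are not computationally efficient. Colluders are assumed to have the receivers specified by $\mathbf H$. Finally, a factor of two remains when every node must decode the sum.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $S$ be a nonempty proper subset whose symbols $x_j$ are independent with mass function $\Lambda(x/p)/p$. Fix the other signals in $[-1,1]$. We first show that, for large $p$,
$$\Pr[y_{S^c}\equiv v\pmod p]\le5^Ke^{-F(S)}\qquad\text{for all }v. \tag{10}$$
As $p\to\infty$, the density of $Y_{S^c}$ converges uniformly to the one obtained when each $X_j$, $j\in S$, has density $\Lambda$. Since $\Lambda\le\sqrt{2\pi e}\,g$, the limit is at most $(2\pi e)^{K/2}e^{-F(S)}$. Each value of $y_{S^c}$ has probability at most the maximum density. Finally, $\Pr[\|y\|_\infty\ge p/2]\to0$ uniformly. This proves (10).

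Draw $\gamma$ and $a^*$ uniformly, and fix $j\ne d$. Consider two runs with independent uniform seeds at $j$, the common seeds $a^*$ elsewhere, and independent noises and roundings. Let $S_t$ consist of $j$ and all nodes whose records differ modulo $p$ in some slot before $t$.

Given the past, the two residues at a node of $S_t$ in slot $t$ are independent and uniform, because the seed symbols and coefficients of that slot are fresh. Different nodes use independent randomness. If $d\notin S_t$, then (10) bounds the conditional probability of $S_{t+1}=S_t$ by $5^Ke^{-R^*}$. The set grows fewer than $K$ times. Thus the two records of $d$ agree modulo $p$ with probability at most $n^K(5^Ke^{-R^*})^{n-K}$.

Draw the table entries independently, each conditioned on typical noise. This multiplies the last bound by at most four. Draw $D_1$ uniformly. For a uniform pair and $\ln p\ge R^*$,
$$\mathbb E\big[|\mathbb A|\Pr[\Delta_j=0]-1\big]\le|\mathbb A|\big(p^{-n}+4n^K(5^Ke^{-R^*})^{n-K}\big)=O(e^{-n}).$$
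The quantity inside the expectation is nonnegative, so one realization makes it $O(e^{-n})$ for all $j\ne d$. The mass function of $\Delta_j$ is PD. Applying (3) with the subgroup $\mathbb A$ proves the lemma. ∎

*Proof of Lemma 2.* Call a pair of integer arrays $(x,y)$ *null* if its seeds vanish, $\|x\|_\infty<6Kp$, and $\|y-\mathbf Hx/p\|_1\le20K^2n$. Let $\mathcal N$ be the set of values $D_1y_d$ over all null pairs.

Given the earlier slots, (5) leaves at most $12K$ choices for each $x_j(t)$. The array $y$ is then specified by its difference from the nearest-integer rounding of $\mathbf Hx/p$. By (1),
$$|\mathcal N|\le\big(12K\cdot e(40K+2)\big)^{Kn}\le e^{2\lambda n}.$$

Subtract the arrays of the two outcomes on $U$, and set both $x$ and $y$ to zero on $C$. The two outcomes have the same $Z$, and hence the same $X_C$. It follows that $y-\mathbf Hx/p$ is a difference of noise and rounding errors in every row, including the rows in $C$. The seeds are $a_j-\tilde a_j$ on $U$ and zero on $C$.

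The difference of the table entries $(j,b_j')$ and $(j,b_j)$ has seed $a_j$ at $j$ and zero elsewhere. For each $j\in U$, subtract this difference for the first outcome and add it for the second. All seeds now vanish.

We have combined at most $4K+2\le5K$ runs. Each contributes an error of $\ell_1$ norm at most $(\sqrt8+1)Kn\le4Kn$. Also, $\|x\|_\infty<(4K+4)p\le6Kp$. The resulting pair is null, and its value $D_1y_d$ is $o-\tilde o$. ∎

## Appendix B: Proof of Lemma 3

Choose $\phi^0\in\Phi$ with minimal nonempty support $S_0$. By minimality, the vectors of $\Phi$ supported in $S_0$ form a line. Restricting $\Phi$ to $U\setminus S_0$ therefore lowers its dimension by exactly one. Repeating this step gives disjoint nonempty sets $S_0,\dots,S_r$ and vectors $\phi^a\in\Phi$. Each $\phi^a$ is nonzero throughout $S_a$ and zero on all later sets. The sets cover $U$ because $\Phi$ contains the all-one vector.

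We reveal the independent variables $(X_j,(q_{ij})_i)$ part by part. On the event in the lemma, we show that each $X_j$ lies in a short interval determined by the variables already revealed.

Suppose the parts before $S=S_a$ have been revealed. For $b<a$ and $i\in S_b$, coordinate $i$ of the relation $\phi^b$ determines $y_i$ modulo $p$. Thus $u_i$ is determined modulo $p$ on all earlier parts.

Write $\mathbf h_j=\mathbf H_{S^c,j}$ and $\mathbf q_j=(q_{ij})_{i\in S^c}$. Let $S'\subseteq S$ be the nonempty set of nodes not yet revealed. The relation $\phi^a$ determines $\sum_{j\in S'}\phi_j^a\mathbf q_j$ modulo $p$.

Fix an integer $Q>2K(\max_{i,j}|H_{ij}|+1)$ and take $p>Q^K$. Divide the torus $(\mathbb R/\mathbb Z)^{S'}$ into boxes of side $1/Q$. Two of the $p$ multiples of $\phi^a/p$ lie in the same box. Hence some nonzero multiple of $(\phi_j^a)_{j\in S'}$ has integer representatives $c_j$ with $0<|c_j|\le p/Q$. The entries of $\sum_{S'}c_j\mathbf q_j$ have modulus less than $p/2$, so this vector is determined over the integers.

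Let $j^*$ maximize $|c_j|$. Dividing by $c_{j^*}$, we obtain a determined value of
$$\mathbf h_{j^*}X_{j^*}+\sum_{j\in S'\setminus\{j^*\}}\frac{c_j}{c_{j^*}}\mathbf h_jX_j+\boldsymbol\rho,\qquad\|\boldsymbol\rho\|_2^2\le K^3. \tag{11}$$
Put
$$\Sigma=\mathbf I+\sum_{j\in S'\setminus\{j^*\}}\mathbf h_j\mathbf h_j^\top,\qquad s=\mathbf h_{j^*}^\top\Sigma^{-1}\mathbf h_{j^*}.$$
If $s>0$, the vector $\mathbf b=\Sigma^{-1}\mathbf h_{j^*}/s$ satisfies $\mathbf b^\top\mathbf h_{j^*}=1$ and $\mathbf b^\top\Sigma\mathbf b=1/s$. Multiply (11) by $\mathbf b^\top$ and apply Cauchy–Schwarz. This confines $X_{j^*}$ to a determined interval of radius $\varrho=\sqrt{2K^3/s}$.

Such an interval has probability at most $2\varrho+1/p\le3\varrho$. The conditional probability of this step is therefore at most
$$\min\{1,3\varrho\}\le(3K)^{3/2}(1+s)^{-1/2}.$$
The final bound is trivial when $s=0$. Reveal $j^*$ and continue. By the matrix determinant lemma, the factors $1+s$ within $S$ multiply to $e^{2F(S)}$. Multiplying over all nodes proves the lemma. ∎

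## Appendix C: Proof of Lemma 4

**Step 1: An ideal block.** Call a block *ideal* if all honest pairs are independent and uniform. By Lemma 1, the law in Lemma 4 is within a pointwise factor $1+O(e^{-n})$ of one of two measures.

- *Case I*, for block $0$ or $d\in U$: the ideal law.
- *Case II*, for a later block with $d\in C$: the ideal law multiplied by $|\mathbb A|\,\mathbf 1[o=o_0]$, where $-o_0$ is the fixed value of $\sum_{j\in U}v_j$.

It suffices to treat these measures. Under both, atypical noise has mass $O(e^{-n/4})$, since the noise is independent of the pairs.

**Step 2: One bound for all strategies.** Let $\omega$ collect the integers $x_j(t)$, $y_j(t)$, and $q_{ij}(t)$ for $j\in U$. Put $\bar Y_i=\sum_{j\in U}H_{ij}x_j/p$. With slot indices suppressed, define
$$\nu(\omega,z,\beta)=\prod_{t=1}^n\Bigg[\prod_{j\in U}\frac{\Lambda(x_j/p)}p\,(\Lambda*g)(y_j-\bar Y_j-\beta_j)\prod_{i\in\mathcal V,\,j\in U}\Lambda\Big(q_{ij}-\frac{H_{ij}x_j}p\Big)\prod_{i\in C}g(z_i-\bar Y_i)\Bigg].$$
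This function is jointly PD. In an ideal block, the density of $(\omega,Z)$ is $\nu(\omega,z,\beta(z))$, where $\beta(z)=\mathbf H_{U,C}X_C$ is the interference chosen by the strategy.

Let $\pi$ be the mass function of $(a_U,\sum_U\Delta_j)$ for uniform pairs. By (6), this variable is a difference of two i.i.d. variables, so $\pi$ is PD. Given $(\omega,Z)$, the residual has mass function
$$W(\omega,o)=p^{n|U|}\,\pi\big(a_U(\omega),\ \mathbf 1[d\in U]D_1y_d-o\big)\le1.$$
The seeds are linear in $\omega$ by (5), so $W$ is PD as well. Therefore
$$f(z,\beta,o,\tau,\kappa)=\sum_{\omega:\ \sum_Uu_j=\tau,\ (D_2u_j)_{j\in U}=\kappa}\nu(\omega,z,\beta)W(\omega,o)$$
is PD. Let $\bar f$ be its average over shifts of $\kappa$ by $M$, and put $\varepsilon_C=|M|(f(0)-\bar f(0))\ge0$. For fixed $\tau$, both functions are supported on one coset of $M$. Thus (3) gives
$$\sum_\kappa|f-\bar f|(z,\beta,o,\tau,\kappa)\le\varepsilon_C\qquad\text{for all }z,\beta,o,\tau. \tag{12}$$
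The right side does not depend on the strategy.

**Step 3: Choice of $D_2$.** Draw $D_2$ uniformly, and note that $\nu$ and $W$ do not depend on it. Fix $\omega$ with $\sum_Uu_j=0$. Let $r+1$ be the dimension of the space of linear relations modulo $p$ among the $u_j$. This space contains the all-one vector, and
$$|M|\Pr[D_2u_j=0\ \ \forall j\in U]-1=|\mathbb A|^r-1.$$
The expectation $\mathbb E\varepsilon_C$ is the sum of these quantities with weights $\nu(\omega,0,0)W(\omega,0)$. Terms with $r=0$ vanish.

Since $g\le1$ and $W\le1$, each weight is at most the probability of $\omega$ in an ideal block with a silent coalition. The slots of such a block are independent. There are at most $p^{K^2}$ relation spaces, and the partition in Lemma 3 satisfies $\sum_aF(S_a)\ge F(U)+rR^*$. Hence
$$\mathbb E\varepsilon_C\le p^{K^2}\max_{r\ge1}|\mathbb A|^re^{-n(F(U)+rR^*-1.5\lambda)}\le p^{K^2}e^{-n(F(U)+5.5\lambda)}.$$
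There are at most $2^K$ coalitions, so some $D_2$ satisfies
$$\varepsilon_C\le2^Kp^{K^2}e^{-n(F(U)+5.5\lambda)}\qquad\text{for all }C\in\mathcal C. \tag{13}$$

**Step 4: The volume of possible observations.** Let $\mathcal Z$ be the set of observations $z$ that occur with typical noise. In Case II, include only outcomes with $o=o_0$. We claim that
$$\operatorname{vol}\mathcal Z\le2e^{n(F(U)+2\lambda)}\times\begin{cases}1&\text{in Case I},\\2|\mathcal N|/|\mathbb A|&\text{in Case II}.\end{cases} \tag{14}$$

Define
$$\mathcal K=\{\xi\in\mathbb Z^U:\ \|\xi\|_\infty<p,\ \|\mathbf H_{C,U}\xi/p\|_\infty\le1\}.$$
Take $\xi$ uniform on $\{0,\dots,p-1\}^U$. Add an independent uniform point of $[0,1)^C$ to the integer part of $\mathbf H_{C,U}\xi/p$. The result has covariance at most $2K(\mathbf I+\mathbf H_{C,U}\mathbf H_{C,U}^\top)$. The integer part therefore has entropy at most $F(U)+\frac K2\ln(4\pi eK)$. Subtracting a fixed element from its most likely fiber gives
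$$|\mathcal K|\ge p^{|U|}e^{-F(U)}(4\pi eK)^{-K/2}.$$

Now consider a comparison block with uniform pairs and the same strategy. In this block, each honest node selects $x_j(t)$ uniformly among the five solutions of (5) with modulus below $5p/2$. Its symbols are i.i.d. uniform on $5p$ integers.

For $z\in\mathcal Z$, take a typical outcome producing $z$, with honest symbols $x^*$. Every $x\in x^*+\mathcal K^n$ is possible in the comparison block and satisfies $\|z-\mathbf H_{C,U}x/p\|_2^2\le6Kn$. Also, $\|N_U\|_2^2\le2Kn$ with probability at least $1/2$. The comparison density of $Z$ at $z$, restricted to the event $\|N\|_2^2\le8Kn$, is thus at least
$$\frac12\Big(\frac{|\mathcal K|}{(5p)^{|U|}}(2\pi)^{-K/2}e^{-3K}\Big)^n\ge\frac12e^{-n(F(U)+2\lambda)}.$$

Integrating over $\mathcal Z$ proves (14) in Case I. In Case II, Lemma 2 shows that every comparison outcome counted in this integral has $o\in o_0+\mathcal N$. Since $o=-\sum_U\Delta_j$, Lemma 1 bounds the probability of this event by $2|\mathcal N|/|\mathbb A|$. This proves (14).

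**Step 5: Conclusion.** For typical noise, $\tau=\sum_Uu_j$ is within $\ell_1$ distance $(K+\sqrt2)Kn$ of the array equal to $\beta(z)$ on $U$ and $-z$ on $C$. By (1), it takes at most $e^{\lambda n}$ values for each $z$.

In Case I, Lemma 2 leaves at most $|\mathcal N|$ values of $o$ for each $z$. In Case II, there is one value, and the factor $|\mathbb A|$ from Step 1 cancels the denominator in (14). Sum (12) over these values and integrate over $\mathcal Z$. In both cases, the $\ell_1$ distance between the measure and its $M$-average is at most
$$4e^{n(F(U)+5\lambda)}\varepsilon_C+O(e^{-n/4}).$$
By (13), this is $O(p^{K^2}e^{-n/4})$. ∎

## Appendix D: Proof of the Converse

Consider an $\eta$-correct, $\eta$-private protocol with independent uniform inputs $W_j$, and put $\ell'=\ell\ln p$. Let $V_S^t$ denote the inputs, coins, and observations of $S$ after $t$ slots. Put $\alpha_t=1+\mathbb E\|X(t)\|_2^2$. The second-moment matrix of $X(t)$ is at most $\alpha_t\mathbf I$, and the average of $\alpha_t$ is at most $K+1$. We write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy.

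**The cut term.** Let $\emptyset\ne S\not\ni d$. The sum is uniform given $V_{S^c}^0$. Fano's inequality, the Gaussian entropy bound, and concavity give
$$(1-\eta)\ell'-\ln2\le I(W_S;V_{S^c}^n\mid V_{S^c}^0)\le\sum_t\Big(F(S)+\frac K2\ln\alpha_t\Big)\le n\Big(F(S)+\frac K2\ln(K+1)\Big).$$

**The partition term.** Fix $C\in\mathcal C$ and a partition $S_0,\dots,S_r$ of $U$, with $d\in S_r$ if $d\in U$. For variables $Q_0,\dots,Q_r$, define
$$\mathsf D(Q\mid V_C)=\sum_{a=0}^rI(Q_a;Q_{>a}\mid Q_{<a},V_C).$$
By the chain rule, exchanging adjacent arguments leaves $\mathsf D$ unchanged. Applying a function to the last argument cannot increase it, so the same holds for every argument. For discrete $Q$,
$$\mathsf D(Q\mid V_C)=\mathsf H(Q\mid V_C)-\sum_a\mathsf H(Q_a\mid Q_{\ne a},V_C).$$
Let $\mathsf D_t=\mathsf D(V_{S_0}^t,\dots,V_{S_r}^t\mid V_C^t)$. Then $\mathsf D_0=0$.

Take $Q_a=\sum_{j\in S_a}W_j-\mathbf 1[d\in S_a]\hat w$. Except with probability $\eta$, the sum of the $Q_a$ is a function of $V_C^n$. Thus $\mathsf H(Q_a\mid Q_{\ne a},V_C^n)\le\eta\ell'+\ln2$.

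The tuple $Q_{<r}$ is uniform and independent of $(W_C,\sum_UW_j)$. By privacy, its joint law with $V_C^n$ is $\eta$-close to the product law. Hence $\mathsf H(Q_{<r}\mid V_C^n)\ge(1-\eta)r\ell'-\ln2$, and
$$\mathsf D_n\ge r\ell'-O_K(\eta\ell'+1). \tag{15}$$

We next bound the increase in one slot. Let $V_a$ and $Y_a$ be the previous view and the new observation of $S_a$. Put
$$A_a=(V_{<a},V_C),\qquad B_a=(Y_{<a},Y_C),\qquad\iota_a=I(X;B_a\mid A_a).$$
The chain rule gives
$$I(V_a;V_{>a},Y_{>a}\mid A_a,B_a)=I(V_a;V_{>a}\mid A_a)+I(V_a;Y_{S_a^c}\mid V_{S_a^c})-I(V_a;B_a\mid A_a).$$
Independence of the receiver noises gives
$$I(Y_a;V_{>a},Y_{>a}\mid V_a,A_a,B_a)=\iota_{a+1}-\iota_a+I(V_a;B_a\mid A_a).$$
Add these identities and sum over $a$. Since $\iota_{r+1}=0$,
$$\mathsf D_t-\mathsf D_{t-1}=\sum_aI(V_a;Y_{S_a^c}\mid V_{S_a^c})-I(X_U;Z\mid V_C). \tag{16}$$

Let $\tilde Y_a=\mathbf H_{S_a^c,S_a}X_{S_a}+\tilde N_a$, with fresh independent standard Gaussian noises. The tuple $\tilde Y_{<a}$ is a noisy function of $V_{S_a^c}$. The $a$th term in (16) is therefore at most $\mathsf h(\tilde Y_a\mid\tilde Y_{<a},V_C)-\mathsf h(\tilde N_a)$. It follows that
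$$\mathsf D_t-\mathsf D_{t-1}\le I(X_U;\tilde Y\mid V_C)-I(X_U;Z\mid V_C)\le\mathsf h(\tilde Y\mid Z)-\mathsf h(\tilde N).$$

Let $\mathbf J$ be block diagonal with blocks $\mathbf H_{S_a^c,S_a}^\top\mathbf H_{S_a^c,S_a}$, and let $\mathbf J_0=\mathbf H_{C,U}^\top\mathbf H_{C,U}$. Cauchy–Schwarz gives $\mathbf J_0\preceq K\mathbf J$. Subtract from $\tilde Y$ the linear estimate based on $Z$ that is optimal when $X_U\sim\mathcal N(0,\alpha_t\mathbf I)$. The actual error has no larger second-moment matrix than in that Gaussian case. Therefore
$$\begin{aligned}\mathsf D_t-\mathsf D_{t-1}&\le\tfrac12\ln\det\big(\mathbf I+\alpha_t(\mathbf J+\mathbf J_0)\big)-\tfrac12\ln\det(\mathbf I+\alpha_t\mathbf J_0)\\&\le\sum_aF(S_a)-F(U)+\tfrac K2\ln\big((K+1)\alpha_t\big).\end{aligned}$$
Summing over $t$ and using concavity yields
$$\mathsf D_n\le n\Big(\sum_aF(S_a)-F(U)+K\ln(K+1)\Big).$$
Combine this with (15), divide by $rn$, and let $n\to\infty$ and $\eta\to0$. Together with the cut bound, this proves $\mathsf C_{\rm priv}\le R^*+K\ln(K+1)$. ∎
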